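# What should an imitator remember?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Individuals repeatedly face a multi-armed bandit with bounded payoffs and observe the actions and payoffs of a random sample of others, as in Schlag [11]. Call a rule improving if average payoffs never fall in an infinite population that starts with blank memories. Without memory, every improving rule with a fixed sample size has a worst-case loss of order at least $1/t$ in round $t$. We construct improving rules with two observations and a finite private memory whose worst-case loss in an infinite population falls exponentially, provided that all actions are initially in use. With two actions it suffices to remember one's initial action. In a population of size $N$, a rule tuned to the horizon $T$ has a worst-case loss of order $1/\sqrt{NT}$, the same order as a planner who sees every payoff. This last result is for a given number of actions, initial shares bounded away from zero, and $T$ between constant multiples of $\log N$ and $N/\log^2 N$.

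JEL classification numbers: C72, C73, D83.

Keywords: social learning, multi-armed bandit, imitation, improving rule, memory, speed of learning.

## 1 Introduction

This paper asks how fast a population of imitators can learn without ever making itself worse off. Schlag [10] studies individuals who face an unknown multi-armed bandit, observe one other individual per round and forget the past. He selects the proportional imitation rule among the *improving* rules, those under which average payoffs are never expected to fall. In [11] he adds a second observation and selects the *adjusted proportional imitation rule*, which moves the population at most twice as fast. Hofbauer and Schlag [8] treat a rule for larger samples.

All of these rules are slow when payoff differences are small relative to the payoff range. They need of the order of $1/\Delta$ rounds to act on a difference $\Delta$. We show that no fixed number of observations removes this obstacle for improving rules, but that a small private memory does. The *loss* is the gap between the best expected payoff and the population average, and we evaluate it in the worst bandit. If all actions are initially in use, then in an infinite population:

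i) every improving rule without memory has a loss of order at least $1/t$ in round $t$;

ii) with two actions and two observations, remembering one's initial action makes the loss fall exponentially, under a rule that does at least as well as adjusted proportional imitation in every bandit and every round;

iii) with any number of actions, some improving rule with two observations and a finite memory has an exponentially falling loss, and no rule with a fixed sample size does better than exponential.

The second observation is essential in ii). A stationary imitating rule with the same memory and one observation cannot beat the order $1/t$. For a population of size $N$ we find that

iv) given the number of actions, a positive lower bound on the initial shares, and a horizon $T$ between constant multiples of $\log N$ and $N/\log^2N$, one of the rules in iii) has a loss of order $1/\sqrt{NT}$ in round $T$.

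A planner who chooses all $NT$ actions and sees all $NT$ payoffs cannot improve on this order. Our individuals attain it without sending messages or remembering any payoff. The improving property itself is only claimed for the infinite population.

The idea is to let conformity magnify the small change in popularity that payoffs create. Plain conformity is fast, but it favors whichever action happened to be popular at the start. We use memory to cancel this initial advantage exactly, although nobody knows the initial shares.

Several ingredients have predecessors. Ellison and Fudenberg [6] analyze popularity weighting in a model with common payoff shocks, and suggest that responding to trends may speed up adoption. Korman and Vacus [9] prove that trend following with logarithmic samples quickly spreads the opinion of an individual who knows the truth, and Becchetti et al. [2] study the role of memory in that problem. There the population may swing towards the wrong opinion first, which an improving rule must not do. Magnifying a small bias by local majorities is familiar from distributed computing [3, 7]. Celis, Krafft and Vishnoi [5] and Su, Zubeldia and Lynch [12] analyze imitation with bounded memory in bandits. Their dynamics are of replicator type, with a speed proportional to payoff differences. Brandl [4] proves a barrier to information aggregation for a fixed problem and population as time tends to infinity, a different regime from that of iv).

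Section two describes the model and Section three the rules. Section four gives the lower bounds. Section five proves exponential learning and Section six turns to finite populations. Two longer proofs are in the Appendix.

## 2 The Setting

Let $A=\{1,\dots,K\}$, $K\ge2$, be the set of actions. A *bandit* assigns to each action $i$ a payoff distribution with finite support in $[0,1]$ and mean $\pi_i$. Any other known payoff interval can be rescaled to this one. Payoffs are drawn independently across individuals and rounds. Put $\pi^*=\max_i\pi_i$ and $\Delta_i=\pi^*-\pi_i$.

In each round $t=0,1,\dots$ an individual plays her action, receives a payoff, and observes the actions and payoffs of $n\ge 1$ sampled individuals. A *rule* then determines, possibly at random, her new memory and her next action. Everybody uses the same rule. It may depend on $t$, but not on the bandit or on the initial shares. Memories are private and initially blank.

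A rule is *forgetful* if the next action depends only on $t$ and on the $n+1$ current pairs of action and payoff. It is *stationary* if choices do not depend on $t$. It is *imitating* if the next action is always the individual's own or one she has just observed.

Let $p^t$ be the vector of action shares in round $t$, called the *state*, and let $\bar\pi(p)=\sum_ip_i\pi_i$. A state is *interior* if all shares are positive. In the *infinite population*, an individual's observations are independent draws from the current distribution of actions and payoffs, and $p^t$ evolves deterministically. A rule is *improving* if in the infinite population
$$\bar\pi(p^{t+1})\ge\bar\pi(p^t)\qquad\text{for all bandits, all }p^0\text{ and all }t.$$
For stationary forgetful rules this is the condition of [11] for an infinite population under random sampling. The *worst-case loss* is
$$L_t(p^0)=\sup_{\text{bandits}}\big[\pi^*-\bar\pi(p^t)\big].$$

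In a *population of size $N$*, each individual samples uniformly, independently and with replacement from all $N$ individuals, and sees their realized payoffs. We write $L^N_t(p^0)=\sup_{\text{bandits}}E[\pi^*-\bar\pi(p^t)]$.

A prime denotes the value of a variable in the next round.

## 3 Examples

Suppose that an individual earned $x$ and the two individuals she sampled earned $y$ and $z$. Under the *adjusted proportional imitation rule* she imitates the first with probability $\frac12(2-z)[y-x]_+$ and the second with probability $\frac12(2-y)[z-x]_+$. By equation (4) of [11], the infinite population then follows
$$p_i'=p_i+(2-\bar\pi)(\pi_i-\bar\pi)\,p_i.\tag{1}$$

Our first rule is for $K=2$ and $n=2$. An individual remembers only her initial action. She is a *convert* whenever her current action differs from it. She marks each of the three payoffs she sees as a success or a failure, independently, a payoff $x$ being a success with probability $x$. This randomization also underlies the rule of [8]. The **loyal imitation rule** prescribes the following.

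a) If the three marks are not all equal, she keeps her action when her own mark is a success. Otherwise she imitates a successful member of her sample, chosen at random.

b) If the three marks are equal, she imitates a member of her sample chosen at random, with one exception: a convert keeps her action when at least one of the two uses it.

Memory is thus used only to break ties.

For arbitrary $K$ and $n=2$ we define rules $F_{m,\tau}$, for integers $m\ge K/2$ and $\tau\ge1$. During rounds $0,\dots,m-1$ the individual keeps her action and counts how often, say $\nu_i$ times, she samples action $i$. She then forms a set $S\subset A$ of actions that she regards as unusual. Action $i$ enters $S$ with probability $1/(\nu_i+1)$ if she has sampled every other action, and does not enter otherwise. She forgets the counts and keeps $S$ forever. Later rounds are of two kinds.

- In a *payoff round* she imitates the first sampled individual with probability $\frac12(1+y-z)$, and otherwise the second.
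- In a *loyalty round* she imitates a member of her sample chosen at random, with one exception: she keeps her action when it belongs to $S$ and at least one of the two uses it.

Rounds $m,\dots,m+\tau-1$ are payoff rounds. From then on the two kinds alternate, beginning with a loyalty round. The rule is imitating, and it needs only finitely many memory states, including those used for counting rounds.

## 4 Limits on the Speed of Learning

**Theorem 1** *Let $p^0$ be interior and $t\ge1$.*

*(i) Every forgetful improving rule satisfies*
$$L_t(p^0)\ge\frac1{23\,t\sqrt{n+1}}.$$
*If $N\ge4n(n+1)t$, then $L_t^N(p^0)$ is at least half of this bound.*

*(ii) Let $K=2$ and $n=1$. Suppose that an individual's memory is an element of a finite set, fixed once and for all by her initial action and by chance. Then every stationary imitating rule, improving or not, satisfies $\limsup_{t\to\infty} tL_t(p^0)>0$.*

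*(iii) Every rule satisfies*
$$L_t(p^0)\ge\frac{(n+1)^{-t/2}}{32}\qquad\text{and}\qquad L_t^N(p^0)\ge\frac1{23}\sqrt{\frac K{Nt}}.$$
*The second bound also holds for a planner who assigns all actions and observes all payoffs.*

**Proof.** Let $B(i,\Delta)$ be the bandit with payoffs in $\{0,1\}$ in which action $i$ has mean $\frac12+\Delta$ and all others have mean $\frac12$. Write $B_0$ when $\Delta=0$. For $|\Delta|\le\frac14$, the Kullback–Leibler divergence between Bernoulli distributions with means $\frac12+\Delta$ and $\frac12$ is at most $4\Delta^2$ in either direction. By Pinsker's inequality, the probabilities of an event under two distributions with divergence $k$ differ by at most $\sqrt{k/2}$.

(i) In $B(i,\Delta)$, improvement means $\Delta(p_i^{s+1}-p_i^s)\ge0$ for all $s$. Shares are continuous in $\Delta$, so in $B_0$ the state is constant, whatever $p^0$ is. As the rule is forgetful, it follows that in $B_0$ it maps every state to itself in every round.

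In a given state, the distributions of the $n+1$ observed pairs under $B(i,\Delta)$ and $B_0$ have divergence at most $4(n+1)\Delta^2$. Hence, for $0<\Delta\le\frac14$,
$$p_i'\le p_i+\Delta\sqrt{2(n+1)}.\tag{2}$$
Choose $i$ with $p_i^0\le\frac12$ and $\Delta=1/\big(4t\sqrt{2(n+1)}\big)$. Then $p_i^t\le\frac34$, and the loss is at least $\Delta/4$.

In a finite population, a random individual and her sample are $n+1$ independent uniform draws. Their actions and payoffs can be coupled with those of the infinite population unless two draws coincide, which has probability at most $n(n+1)/(2N)$. So (2) holds in conditional expectation with this term added. Then $Ep_i^t\le\frac78$, and the loss is at least $\Delta/8$.

(ii) See Appendix A.

(iii) Let $k_t$ be the divergence between the distributions of an individual's action and memory in round $t$ under $B(i,\Delta)$ and $B_0$. Her next action and memory are a randomized function of $n+1$ independent triples of action, memory and payoff. Thus $k_0=0$ and $k_{t+1}\le(n+1)(k_t+4\Delta^2)$, which gives $k_t\le8\Delta^2(n+1)^t$. Choose $i$ with $p_i^t\le\frac12$ in $B_0$, and $\Delta=(n+1)^{-t/2}/8$. Then $p_i^t\le\frac34$ in $B(i,\Delta)$, and the first bound follows.

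The second bound uses the standard argument of Auer et al. [1]. Let $n_i$ be the expected number of plays of $i$ before round $t$ in $B_0$, so that $\sum_in_i=Nt$. The divergence of the history under $B_0$ from that under $B(i,\Delta)$ is at most $4\Delta^2n_i$. The average over $i$ of the expectation of $p_i^t$ in $B(i,\Delta)$ is therefore at most $1/K+\Delta\sqrt{2Nt/K}$. Take $\Delta=\sqrt{K/(32Nt)}$, which is below $\frac14$ because $N\ge K$. The average is then at most $\frac34$, so the loss is at least $\Delta/4$ for some $i$. ■

The argument for the infinite population in (i) also applies to rules with memory if improvement is demanded from *arbitrary* joint distributions of actions and memories. It therefore matters that we consider only memories that the process itself produces.

## 5 Population Dynamics

Throughout this section the population is infinite.

**Theorem 2** *Let $K=2$ and let everybody use the loyal imitation rule.*

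*(i) In every bandit, from every initial state and in every round, average payoffs rise by at least as much as they would from the current state under adjusted proportional imitation. In particular the rule is improving. Moreover, $\bar\pi(p^t)$ is never below its value under adjusted proportional imitation started from $p^0$.*

*(ii) If $\rho=\min_ip_i^0>0$, then for all $t\ge1$,*
$$L_t(p^0)\le\frac1\rho\Big(1+\frac\rho8\Big)^{-(t-1)}.$$

**Proof.** We may assume $\Delta=\pi_1-\pi_2>0$. Write $q=q_t$ for the share of action 1, and $f_i=1-\pi_i$. Let $g$ and $d$ be the shares of converts at actions 1 and 2, so that $g-d=q-q_0$. Put
$$\kappa_1=\pi_1^2\pi_2+f_1^2f_2,\qquad\kappa_2=\pi_1\pi_2^2+f_1f_2^2,\qquad s=1-\pi_1-\pi_2 .$$
Here $\kappa_i$ is the probability of three equal marks when exactly two of the three individuals use action $i$. Since $s=f_1f_2-\pi_1\pi_2$, we have $\kappa_2-\kappa_1=s\Delta$.

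Case a) moves a mass $q(1-q)(2-\bar\pi)f_1\pi_2$ from action 1 to action 2, and a mass $q(1-q)(2-\bar\pi)f_2\pi_1$ the other way. Without its exception, case b) would move the mass $q(1-q)[q\kappa_1+(1-q)\kappa_2]$ in each direction. The exception reduces the flow out of action 1 by $q(1-q)\kappa_1g$, and the flow out of action 2 by $q(1-q)\kappa_2d$. Therefore
$$q'-q=q(1-q)\big[(2-\bar\pi)\Delta+h\big],\tag{3}$$
where
$$h=\kappa_1g-\kappa_2d=\kappa_1(q-q_0)-s\Delta d.$$

We show by induction that $h\ge0$, and hence that $q$ never falls. Initially $h=0$. If $s\le0$, the induction step follows from $q'\ge q_0$. Let $s>0$, so that $\kappa_1\le\kappa_2$. The increase in $d$ is at most the gross flow from action 1 to action 2. Hence
$$d'-d\le q(1-q)(2-\bar\pi)(f_1\pi_2+\kappa_2).$$
Together with (3) and $h\ge0$, this yields
$$h'-h\ge q(1-q)(2-\bar\pi)\Delta\big[\kappa_1-s(f_1\pi_2+\kappa_2)\big].$$
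From $s\le f_1f_2\le f_1$ we obtain $s^2\le sf_1\le\kappa_1$. Consequently
$$s(f_1\pi_2+\kappa_2)=sf_1\pi_2+s\kappa_1+s^2\Delta\le\kappa_1(\pi_2+s+\Delta)=\kappa_1f_2\le\kappa_1,$$
and $h'\ge h\ge0$.

Comparing (3) with (1) proves the first claim in (i). That is, $q'\ge\Phi(q)$, where $\Phi$ is the map defined by (1). We can write
$$\Phi(q)=3\phi_1q(1-q)^2+3\phi_2q^2(1-q)+q^3,$$
with $3\phi_1=1+\Delta(2-\pi_2)$ and $3\phi_2=2+\Delta(2-\pi_1)$. Since $3(\phi_2-\phi_1)=1-\Delta^2$ and $\Delta\le\pi_1$, we have $0\le\phi_1\le\phi_2\le1$. A Bernstein polynomial with nondecreasing coefficients is nondecreasing. The last claim in (i) now follows by induction.

For (ii), note that $1-\bar\pi\ge f_1\ge sd$ and that
$$\kappa_1=\pi_1^3+f_1^3+\Delta(f_1^2-\pi_1^2)\ge\tfrac14-\Delta .$$
With $\gamma=q_0/4$, equation (3) gives
$$q'-q\ge q(1-q)\big[\Delta+\kappa_1(q-q_0)\big]\ge\gamma(1-q)(q-q_0).\tag{4}$$
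For $t\ge1$ let $O_t=(1-q_t)/(q_t-q_0)$. The first inequality in (4) gives $O_1\le1/(q_0\Delta)$. The second gives
$$O_{t+1}\le O_t\,\frac{1-\gamma(q_t-q_0)}{1+\gamma(1-q_t)}\le\frac{O_t}{1+\gamma(1-q_0)}.\tag{5}$$
The loss is $\Delta(1-q_t)\le\Delta O_t$, and $\gamma(1-q_0)\ge\rho/8$. ■

Inequality (4) shows the mechanism: the population responds to the *change* in popularity since round 0. For an illustration, take equal initial shares and $\Delta=10^{-4}$. By (1), adjusted proportional imitation needs at least 8000 rounds to bring the better action to a share of 90%. By (5), loyal imitation needs at most 188.

With three or more actions, the largest absolute gain in popularity need not belong to the best action. Conformity has to respond to the ratios $p_i^t/p_i^0$ instead. The set $S$ performs this division by the unknown initial shares. Let $Q$ be the probability that $2m+1$ independent draws from $p^0$ contain all $K$ actions, and put
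$$c=\frac Q{2m+1}.$$

**Lemma 1** *Under $F_{m,\tau}$, the probability $u_i$ that $i\in S$ satisfies $u_ip_i^0=c$ for every $i$.*

**Proof.** Add one independent draw $Y$ from $p^0$ to the individual's $2m$ observations. Let $\nu_i^+$ count action $i$ among all $2m+1$ draws, and let $\mathcal E$ be the event that all actions occur. By the definition of $S$,
$$u_ip_i^0=E\big[\mathbf 1\{Y=i\}/\nu_i^+\,;\ \mathcal E\big].$$
Given all the counts, $Y=i$ has probability $\nu_i^+/(2m+1)$. ■

**Theorem 3** *For every $K\ge2$, $m\ge K/2$ and $\tau\ge1$, the rule $F_{m,\tau}$ is improving. If $\rho=\min_ip_i^0>0$, then $c>0$ and, for all $t\ge m+\tau$,*
$$L_t(p^0)\le\frac2\rho\,(1+c)^{-(t-m-\tau)/2}.$$
*If in addition $m\ge\rho^{-1}\log(2K)$, then $c\ge1/(6m)$.*

**Proof.** In a payoff round,
$$p_i'=p_i(1+\pi_i-\bar\pi).\tag{6}$$
The action chosen in such a round does not depend on the individual's own action or memory. Every loyalty round follows a payoff round, so at its start her action is independent of $S$. The share of those who use $i$ and have $i\in S$ is thus $z_i=u_ip_i$. Such an individual moves to $j\ne i$ with probability $p_j(1-p_i)$ rather than $p_j$. Hence, in a loyalty round,
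$$p_i'=p_i+z_ip_i(1-p_i)-\sum_{j\ne i}z_jp_jp_i=p_i(1+z_i-\bar z),\tag{7}$$
where $\bar z=\sum_jp_jz_j$.

A payoff round raises $\bar\pi$ by the variance of $\pi$ under $p$. A loyalty round changes it by
$$\tfrac12\sum_{i,j}p_ip_j(\pi_i-\pi_j)(z_i-z_j).\tag{8}$$
If $p^0$ is not interior, then $c=0$ and all $z_i$ vanish. Otherwise put $w_i=p_i/p_i^0$. By Lemma 1, $z_i=cw_i$. The factors in (6) and (7) are nonnegative, so by induction $\pi_i\ge\pi_j$ implies $w_i\ge w_j$ in every round. Thus (8) is nonnegative and the rule is improving.

Now let $p^0$ be interior. Then $c>0$ because $2m+1\ge K$. Let action 1 be a best action. Since $\sum_ip_i^0w_i=1$, we have $w_1=\max_iw_i\ge1$. Fix $j$ with $\Delta_j>0$ and put $R=w_j/w_1$. After the first payoff round $R\le1-\Delta_j/2$, and later payoff rounds do not raise $R$.

In a loyalty round $z_1\ge c$, and $\bar z=c\sum_ip_i^2/p_i^0\ge c$ by the Cauchy–Schwarz inequality. So $z_1/(1+z_1-\bar z)\ge c$, and
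$$R'=R\Big[1-\frac{z_1(1-R)}{1+z_1-\bar z}\Big]\le R\,[1-c(1-R)].$$
It follows that
$$\frac{R'}{1-R'}\le\frac R{1-R}\Big(1-\frac c{1+cR}\Big)\le\frac1{1+c}\cdot\frac R{1-R}.$$
After $k$ loyalty rounds we therefore have $\Delta_jR\le2(1+c)^{-k}$. Since $p_j=p_j^0Rw_1\le p_j^0R/\rho$, summing $p_j\Delta_j$ over $j$ proves the bound.

Finally, $Q\ge1-Ke^{-\rho(2m+1)}\ge\frac12$ when $m\ge\rho^{-1}\log(2K)$. ■

A single rule, for instance $F_{K,1}$, thus learns exponentially fast from every interior state, with a bound that does not depend on the bandit. Knowing $\rho$ only helps in choosing $m$ to obtain a good exponent.

## 6 A Finite Population Scenario

In a finite population, loyalty magnifies chance as well as evidence. One might suspect that the gain in speed is an artifact of the infinite population. The next theorem shows that it is not. If half of the time is spent on payoff rounds before loyalty begins, the loss is of the order that Theorem 1(iii) shows to be unavoidable.

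**Theorem 4** *There is an absolute constant $C$ with the following property. Let $K\ge2$, $0<\rho\le1/K$ and $m=\lceil\rho^{-1}\log(2K)\rceil$. Let the integers $N\ge K$ and $T$ satisfy*
$$Cm^2\log N\le T\le\frac{\rho N}{C\log^2N},$$
*and put $\tau=\lfloor T/2\rfloor$. If everybody uses $F_{m,\tau}$ and all initial shares are at least $\rho$, then*
$$L_T^N(p^0)\le C\sqrt{\frac{\log K}{\rho NT}}.$$

**Proof.** See Appendix B.

The rule depends on $T$ and $\rho$, but not on $N$. For given $K$ and $\rho$, the bound matches the planner's lower bound up to a constant. When $\rho$ is of order $1/K$, it does so up to a factor of order $\sqrt{\log K}$. By Theorem 1(i), for given $K$, $\rho$ and $n$ and large $N$, every forgetful improving rule is worse by a factor of order at least $\sqrt{N/T}$. With $T$ of order $\log N$, for example, the comparison is between $1/\sqrt{N\log N}$ and $1/\log N$.

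We do not determine the best dependence on $\rho$ or the best constants. We also leave open whether, for $K\ge3$, an exponentially fast rule can do as well as adjusted proportional imitation in every round. The rules $F_{m,\tau}$ do not, since they begin by waiting.

## A The Proof of Theorem 1(ii)

**Proof.** Suppose that $tL_t(p^0)\to0$. Consider the bandits $B(1,\Delta)$ with $|\Delta|<\frac12$. Let $\mu_\theta>0$ be the share of individuals with memory $\theta$, let $x_\theta$ be the fraction of them who use action 1, and put $q=\sum_\theta\mu_\theta x_\theta$. By assumption, every $x_\theta$ tends to 1 if $\Delta>0$ and to 0 if $\Delta<0$. As the rule is imitating, $0<q<1$ in every round, and
$$x_\theta'=x_\theta+a_\theta q(1-x_\theta)-b_\theta(1-q)x_\theta .$$
Here $a_\theta$ and $b_\theta$ are the probabilities of switching to action 1 and to action 2, respectively, on observing it. Each is a nonnegative affine function of $\Delta$, so on $|\Delta|<\frac12$ it is either positive or identically zero.

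If $b_\theta\equiv0$, then $x_\theta$ never falls. Convergence to 0 for $\Delta<0$ then forces $x_\theta^0=0$ and $a_\theta\equiv0$, which contradicts convergence to 1 for $\Delta>0$. So $b_\theta>0$, and likewise $a_\theta>0$.

The quantity $\Lambda=\sum_\theta\mu_\theta x_\theta/b_\theta$ satisfies
$$\Lambda'-\Lambda=q\sum_\theta\mu_\theta\Big(\frac{a_\theta}{b_\theta}-1\Big)(1-x_\theta).\tag{9}$$
For $\Delta<0$ it is positive and tends to zero, so it cannot be eventually increasing. Hence $\sum_\theta\mu_\theta a_\theta/b_\theta\le1$. Exchanging the roles of the actions gives $\sum_\theta\mu_\theta b_\theta/a_\theta\le1$ for $\Delta>0$. By continuity both inequalities hold at $\Delta=0$. Adding them shows that $a_\theta=b_\theta$ at $\Delta=0$ for every $\theta$.

By (9), there is therefore a constant $M\ge1$ such that $\Lambda'-\Lambda\le M\Delta$ and $1/b_\theta\le M$ whenever $0\le\Delta\le\frac14$. Consequently
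$$M(1-q_t)\ge\sum_\theta\mu_\theta\frac{1-x_\theta^t}{b_\theta}\ge1-q_0-M\Delta t .$$
For $\Delta=(1-q_0)/(4Mt)$, the loss $\Delta(1-q_t)$ is at least $3(1-q_0)^2/(16M^2t)$. This contradicts our assumption. ■

## B The Proof of Theorem 4

**Proof.** Fix a bandit and let action 1 be a best action. Put $w_i=p_i/p_i^0$, so that always $1\le\max_iw_i\le1/\rho$. The state is constant until round $m$. The sets $S$ of different individuals are therefore independent, and Lemma 1 applies to them. As in Theorem 3, $c\ge1/(6m)$. Define
$$V=\rho N,\qquad\xi=\sqrt{128\log N/V},\qquad\varepsilon_0=1/\sqrt{V\tau}.$$
We take $C$ large. Then $K$, $T$ and $1/\rho$ are at most $N$, and $\varepsilon_0\le1/\tau\le\frac12$.

Fix $\varepsilon\in[\varepsilon_0,1/\tau]$, and put $\delta=\tau\varepsilon$ and $J=J_\varepsilon=\{j:\Delta_j>\varepsilon\}$. Then $N^{-1/2}\le\sqrt{\tau/V}\le\delta\le1$. The lower and upper bounds on $T$ give, respectively,
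$$\xi\le c\delta/1000\qquad\text{and}\qquad\tau\xi^2\le\delta/200.\tag{10}$$
Writing $p(J)=\sum_{j\in J}p_j$, we will show that, for an absolute constant $\beta>0$,
$$E\,p^T(J)\le4Ke^{-\beta V\tau\varepsilon^2}+11/N.\tag{11}$$
We may assume $J\neq\emptyset$.

*Step 1: the noise in one round.* Let $\mathcal F_t$ be the history up to and including the actions and memories of round $t$, but not its payoffs. For $t\ge m$ we have $E[w_i'\mid\mathcal F_t]=a_iw_i$, where
$$a_i=\begin{cases}1+\pi_i-\bar\pi&\text{in a payoff round,}\\ 1+z_i-\sum_jp_jz_j&\text{in a loyalty round.}\end{cases}$$
Now $z_i$ is the realized share of individuals who use $i$ and have $i\in S$. The calculation is the same as for (6) and (7). Note that $0\le a_i\le2$. Put $e_i=w_i'-a_iw_i$ and $X_i=Np_i$. We claim that
$$E\big[e^{\lambda(X_i'-a_iX_i)}\mid\mathcal F_t\big]\le e^{2\lambda^2X_i}\qquad\text{for }|\lambda|\le1 .$$

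If $X$ is a sum of independent Bernoulli variables and has mean $\mu$, then $Ee^{\lambda(X-\mu)}\le e^{3\lambda^2\mu/4}$ for $|\lambda|\le1$. This settles the loyalty round. In a payoff round, given the payoffs $x_v$ of all individuals $v$, the variable $X_i'$ is binomial with mean
$$\mu=X_i+\sum_vx_v\big(\mathbf 1\{v\text{ uses }i\}-p_i\big)\le2X_i .$$
By Hoeffding's lemma, $E[e^{\lambda(\mu-a_iX_i)}\mid\mathcal F_t]\le e^{\lambda^2X_i/8}$. The claim follows because $\frac32+\frac18\le2$.

Consequently, whenever $U$ is $\mathcal F_t$-measurable with $U\ge\frac12$ and $w_i\le2U$,
$$E\big[e^{\lambda e_i/U}\mid\mathcal F_t\big]\le e^{8\lambda^2/V}\qquad\text{for }|\lambda|\le V/2.\tag{12}$$
Taking $\lambda=\pm V\xi/16$ gives
$$P\big(|e_i|>\xi U\mid\mathcal F_t\big)\le2N^{-4}.\tag{13}$$

*Step 2: the first $\tau$ payoff rounds create a lead.* Fix $j\in J$ and put $R=w_j/w_1$. Call a round $t$ with $m\le t<m+\tau$ *regular* if $w_1\ge\frac12$ and $R\le2$. In a regular round define
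$$U=a_1w_1,\qquad r=\frac{a_jR}{a_1},\qquad G_t=\frac{e_1}U,\qquad D_t=\frac{e_j-re_1}U .$$
Then $U\ge w_1$ and $r\le R(1-\varepsilon/2)$. In other rounds set $G_t=D_t=0$.

By (12) and the Cauchy–Schwarz inequality, the conditional expectations of $e^{\lambda G_t}$ and $e^{\lambda D_t}$ are at most $e^{80\lambda^2/V}$ for $|\lambda|\le V/8$. Apply the maximal inequality to the associated exponential supermartingales with $\lambda=\pm\delta V/(5120\tau)$, and use (13). With $\beta=1/327680$, outside an event of probability at most $4e^{-\beta V\tau\varepsilon^2}+4\tau N^{-4}$ the following hold:

- all partial sums of $(G_t)$ and of $(D_t)$ are at most $\delta/32$ in absolute value;
- $|e_1|\le\xi U$ and $|e_j|\le\xi U$ in every regular round.

In each regular round we then have
$$\log w_1'\ge\log w_1+G_t-\xi^2$$
and
$$R'=r+\frac{D_t}{1+G_t}\le R-\frac{\varepsilon R}2+D_t+6\xi^2 .$$
By (10), $6\tau\xi^2\le\delta/32$. Starting from $w_1=R=1$, induction gives $w_1\ge e^{-1/16}$ and $R\le\frac{17}{16}$. So all $\tau$ rounds are regular.

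If $R\ge\frac12$ in all of them, its final value is at most $1-\delta/4+\delta/16$. Otherwise, summing from a round with $R<\frac12$ shows that the final value is at most $\frac12+\frac3{32}$. In both cases it is at most $1-\delta/8$. Hence the event
$$H=\big\{w_j\le(1-\delta/8)\,w_1\text{ in round }m+\tau,\text{ for all }j\in J\big\}$$
fails with probability at most $4Ke^{-\beta V\tau\varepsilon^2}+4N^{-2}$.

*Step 3: later noise is small.* Call a round $t\ge m+\tau$ *quiet* if $|e_i|\le\xi\max_lw_l$ for all $i$ and, in case it is a loyalty round, $|z_i-cw_i|\le\xi$ for all $i$. The first condition is controlled by (13).

For the second, let $\hat u_i$ be the share of individuals $v$ with $i\in S_v$. By Lemma 1,
$$z_i-cw_i=(\hat u_i-u_i)p_i+\frac1N\sum_v\mathbf 1\{v\text{ uses }i\}\big(\mathbf 1\{i\in S_v\}-\hat u_i\big).$$
Condition on the history up to and including the payoffs of the preceding payoff round. The current actions are then independent and identically distributed, so the sum has independent terms and mean zero. By Hoeffding's inequality, $|\hat u_i-u_i|$ and the absolute value of the last term each exceed $\xi/2$ with probability at most $2e^{-N\xi^2/2}\le2N^{-4}$. Thus all rounds from $m+\tau$ to $T-1$ are quiet, except with probability at most $6N^{-2}$.

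*Step 4: loyalty widens the lead.* From now on put
$$W=\max_{i\notin J}w_i,\qquad R=\max_{j\in J}w_j/W .$$
Consider a quiet round with $R\le1$, so that $W=\max_iw_i\ge1$. Choose $l\notin J$ with $w_l=W$, and put $\theta=\max_{j\in J}a_j/a_l$. In a payoff round, $a_l\ge1-\varepsilon\ge\frac12$ and $\theta\le1$. In a loyalty round, $a_l\ge1-2\xi\ge\frac12$ and $a_l-a_j\ge c(1-R)-2\xi$ for $j\in J$, so
$$\theta\le1-c(1-R)/2+4\xi.\tag{14}$$
In both cases,
$$W'\ge a_lW(1-2\xi),\qquad R'\le\frac{\theta R+2\xi}{1-2\xi}\le\theta R+5\xi.\tag{15}$$
Thus $R'\le R-cR(1-R)/2+9\xi$ in a loyalty round, and $R'\le R+5\xi$ in a payoff round.

Consider a quiet loyalty round followed by a quiet payoff round. If $\frac14\le R\le1-\delta/8$ at the start of the pair, then $cR(1-R)/4\ge c\delta/40\ge14\xi$ by (10). After each of the two rounds the ratio is therefore at most $R-cR(1-R)/4$. If $R\le\frac14$ at the start, it stays below $\frac12$ during the pair.

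So on $H$, as long as rounds are quiet, $1-R$ grows by a factor of at least $1+c/8$ per pair until a pair starts with $R\le\frac12$. From then on $R\le\frac12$. Since $\delta\ge N^{-1/2}$, this happens by round
$$t_1=m+\tau+2\lceil50c^{-1}\log N\rceil .$$
For large $C$ we have $T-t_1\ge T/4\ge22c^{-1}\log N$.

*Step 5: the actions in $J$ disappear.* For $t\ge t_1$, let $H_t\in\mathcal F_t$ be the event that $H$ holds and rounds $m+\tau,\dots,t-1$ are quiet. Let $Z_t=p^t(J)/W$ on $H_t$, and $Z_t=0$ otherwise. Then $Z_{t_1}\le1$.

On $H_{t+1}$, (15) bounds the denominator of $Z_{t+1}$ from below by an $\mathcal F_t$-measurable quantity. The condition on the $z_i$ in round $t$ is also $\mathcal F_t$-measurable, and the numerator has conditional expectation at most $\theta a_l\,p^t(J)$. Using (14), $R\le\frac12$ and $\xi\le c/1000$, we obtain in a loyalty round
$$E[Z_{t+1}\mid\mathcal F_t]\le\frac{1-c/4+4\xi}{1-2\xi}\,Z_t\le e^{-c/5}Z_t .$$
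In a payoff round the factor is $1/(1-2\xi)\le e^{c/100}$. As round $t_1$ is a loyalty round,
$$EZ_T\le e^{-c(T-t_1)/11}\le N^{-2}.$$
Since $W\le1/\rho\le N$, it follows that $E[p^T(J);H_T]\le1/N$. Adding the failure probabilities from Steps 2 and 3 proves (11).

*Step 6: the loss.* We have
$$E\big[\pi^*-\bar\pi(p^T)\big]=\int_0^1E\,p^T(J_\varepsilon)\,d\varepsilon .$$
Bound the integrand by 1 for $\varepsilon<\varepsilon_0$, use (11) on $[\varepsilon_0,1/\tau]$, and use $J_\varepsilon\subset J_{1/\tau}$ for larger $\varepsilon$. The loss is then at most
$$\varepsilon_0+\int_0^\infty\min\big\{1,\,4Ke^{-\beta V\tau\varepsilon^2}\big\}\,d\varepsilon+4Ke^{-\beta V/\tau}+\frac{11}N .$$
The integral is at most an absolute constant times $\varepsilon_0\sqrt{\log K}$. Since $V/\tau\ge C\log^2N$, the third term is at most $4/N$ for large $C$. Finally, $1/N\le\varepsilon_0\le\sqrt{3/(\rho NT)}$. This gives the stated bound. ■
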